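\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,geometry,algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\vol}{\operatorname{vol}}

\title{Optimal Approximation of Smooth Functions via Difference of Max-Affine Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately a difference of max-affine (DoMA) functions, with $k$ affine terms in each maximum, can approximate a smooth function of $d$ variables in the uniform norm. The answer is governed by the signature of the Hessian. For every $C^2$ target we compute the limit of $k^{2/d}$ times the optimal error. It is positive exactly when the Hessian is definite somewhere. If instead the target is $C^4$ and its Hessian has $p\ge1$ positive and $q=d-p\ge1$ negative eigenvalues everywhere, an explicit construction attains the error $\mathcal O(k^{-2d/(d^2-pq)})$. The dimension in the classical rate thus drops from $d$ to $d-pq/d$. A matching lower bound holds on an open set of targets that contains a quartic polynomial. It puts no restriction on the size of the parameters and loses a logarithmic factor only when $p=q\ge2$. Both bounds cover maxima of unequal orders. In the plane, the optimal rate for saddles is $k^{-4/3}$, compared with the classical $k^{-1}$. As a consequence, DoMA least squares estimates smooth saddles polynomially faster than $n^{-4/(d+4)}$.
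\end{abstract}

\section{Introduction}

The error of a parametric regression method has two parts: the cost of estimating the parameters and the distance from the regression function to the model. Choosing the model order requires knowing both. For piecewise linear (PL) regression, a convenient model is the difference of two max-affine (DoMA) functions with $k$ affine terms each. \citet{kanj} study the first part of the error for this model. When the regression function is itself a DoMA function, their local analysis gives a squared error of order $dk/n$ from $n$ samples in dimension $d$, up to a logarithm.

In this paper, we study the second part. Kanj and Lee support the model with two observations: it is a universal approximator, and its $2k$ affine terms can produce about $k^2$ linear segments, since every cell of one maximum can be cut by every cell of the other. Affine fits on a grid of $N$ cells approximate a smooth function with error of order $N^{-2/d}$. If all $k^2$ segments could be used, the model would reach the error $k^{-4/d}$ while paying for only $\mathcal O(k)$ affine terms. If the crossings were useless, it would stay at $k^{-2/d}$, the rate of a single maximum on a convex target.

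We show that the value of the crossings depends on the target. They do not improve the rate if the Hessian is definite at even one point. On saddle-shaped targets they give a polynomial gain, which is limited by a fourth-order obstruction. Table~\ref{tab} summarizes the rates.

\begin{table}[t]
\centering\small
\caption{Uniform approximation error in $d$ variables with $k$ affine terms per maximum. In the last row, the lower bound loses a logarithmic factor when $p=q\ge2$.}
\label{tab}
\begin{tabular}{llll}
\toprule
\textbf{Model}&\textbf{Target}&\textbf{Error}&\textbf{Reference}\\
\midrule
Max-affine&Convex, Lipschitz&$\mathcal O(k^{-2/d})$&\citet{dudley}\\
DoMA&$C^2$, Hessian definite somewhere&$\sim c(f)\,k^{-2/d}$&Theorem~\ref{thm:c2}\\
DoMA&$C^2$, Hessian definite nowhere&$o(k^{-2/d})$&Theorem~\ref{thm:c2}\\
DoMA&$C^4$, signature $(p,q)$, worst case&$\asymp k^{-2d/(d^2-pq)}$&Theorem~\ref{thm:main}\\
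\bottomrule
\end{tabular}
\end{table}

\subsection{Connection to Tropical Algebra}
In max-plus algebra, an affine function is a monomial, a maximum is a sum, and a difference is a quotient. A DoMA function is therefore a tropical rational function with real exponents, and every ReLU network computes one \citep{zhang}. Our question is the tropical version of a classical one: by how much does rational approximation improve on polynomial approximation? Section~\ref{sec:trop} returns to this viewpoint.

\subsection{Relevant Work}
Approximation by one maximum is well understood. The rate $k^{-2/d}$ goes back to \citet{dudley} and \citet{bronshtein} for convex bodies. Versions for functions appear in \citet{balazs} and \citet{park}. \citet{schneider} and \citet{gruber} found the asymptotic constant in terms of the thinnest covering of space by balls, and \citet{boroczky} allowed the curvature to vanish.

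A $C^2$ function is a difference of two convex functions, and approximating these separately gives a DoMA error of $\mathcal O(k^{-2/d})$. To our knowledge, no better rate was known for general smooth saddles. For meshes, adapting to an indefinite Hessian improves the constant \citep{pottmann}. Methods for fitting DoMA functions to data are given by \citet{siahkamari}, \citet{dunbar} and \citet{kanj}. The exact representation of a given PL function is studied by \citet{tran} and \citet{brandenburg}.

We use three classical ideas. The local expansion \eqref{eq:blend} is a Boolean sum of Taylor operators, as in blending interpolation \citep{gordon}. Lemma~\ref{lem:glue} is a version, with the terms counted, of the principle that being a difference of convex functions is a local property \citep{hartman}. The convex and concave regions in Theorem~\ref{thm:c2} are treated by the covering argument of Schneider and Gruber.

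\subsection{Contributions}
For a $C^4$ target whose Hessian has signature $(p,q)$, we construct an approximation with error $\mathcal O(\epsilon)$ whenever the two orders satisfy
\begin{equation}\label{eq:three}
k_1\ge\epsilon^{-p/2},\qquad k_2\ge\epsilon^{-q/2},\qquad k_1^{\,p}k_2^{\,q}\ge\epsilon^{-(p^2+pq+q^2)/2}.
\end{equation}
We prove that all three conditions are necessary on an open set of targets, up to constants and, when $p=q\ge2$, a logarithm. The third condition cannot come from counting parameters, because it holds for one fixed polynomial. It comes from a packing constraint on the long cells of one maximum that cross a single cell of the other. We also find the limit of $k^{2/d}$ times the optimal error for every $C^2$ target, and derive a faster rate for DoMA least squares.

\subsection{Notation}
Vectors and matrices are boldface, $\|\cdot\|$ is the Euclidean or spectral norm, and $a\vee b=\max(a,b)$. We write $D^jf$ for the $j$th derivative as a multilinear form. Given orthonormal coordinates on $\R^{p+q}$, we split $\bm x=[\bm x_+;\bm x_-]$ with $\bm x_+\in\R^p$ and $\bm x_-\in\R^q$. The corresponding blocks of $\nabla^2f$ are $f_{++},f_{+-},f_{-+},f_{--}$. Second differences are denoted by
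\[
\Delta\varphi(\bm x,\bm v)=\varphi(\bm x+\bm v)+\varphi(\bm x-\bm v)-2\varphi(\bm x).
\]
Positive constants $c,C,c_0,\dots$ may depend on the target and on $d$, but not on the model orders or the accuracy. The values of $c$ and $C$ may change between occurrences.

\section{Problem statement}

Let $\Omega=[-1,1]^d$. We write $f\in C^j$ if $f$ is $j$ times continuously differentiable on a neighborhood of $\Omega$. The class $\mathcal D(k_1,k_2)$ consists of the functions $g-h$ with
\begin{equation}\label{eq:doma}
g(\bm x)=\max_{j\le k_1}\langle\bm\beta_j,[\bm x;1]\rangle,\qquad
h(\bm x)=\max_{l\le k_2}\langle\bm\alpha_l,[\bm x;1]\rangle,
\end{equation}
where the vectors $\bm\beta_j,\bm\alpha_l\in\R^{d+1}$ are arbitrary. A \emph{cell} of $g$ or $h$ is the closed convex set on which a given affine term attains the maximum. We study
\[
E_{k_1,k_2}(f)=\inf_{\varphi\in\mathcal D(k_1,k_2)}\ \max_{\bm x\in\Omega}|f(\bm x)-\varphi(\bm x)|.
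\]
Note that $E_{k_1,k_2}(f)=E_{k_2,k_1}(-f)$.

\section{Crossed Tangent Envelope Algorithm}

Suppose that $f$ is strongly convex in $\bm x_+$ and strongly concave in $\bm x_-$ on some region. If $f$ were a sum of a function of $\bm x_+$ and a function of $\bm x_-$, each maximum could handle one block of variables. Algorithm~\ref{alg} recovers part of this saving for a general $f$. We write $T_{\bm x}$ for the affine function tangent to $f$ at $\bm x$.

\begin{algorithm}[ht]
\caption{(Crossed Tangent Envelope)}\label{alg}
\textbf{Input:} Target $f$, side lengths $0<\delta_1\le\delta_2\le1$, and accuracy $\epsilon=(\delta_1\delta_2)^2$.
\begin{enumerate}
\item Tile the region by congruent boxes with sides of order $\delta_1$ in $\bm x_+$ and $\delta_2$ in $\bm x_-$.
\item At each center $\bm c$, compute $\bm L=-f_{--}(\bm c)^{-1}f_{-+}(\bm c)$.
\item Let $\bm a$ and $\bm b$ range over $\sqrt\epsilon$-nets of balls in $\R^p$ and $\R^q$ with radii of order $\delta_1$ and $\delta_2$. Set
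\[
g_{\bm c}=\max_{\bm a}T_{\bm c+[\bm a;\bm L\bm a]}-T_{\bm c},\qquad
h_{\bm c}=\max_{\bm b}\big(-T_{\bm c+[\bm 0;\bm b]}\big).
\]
\item With $\ell_{\bm c}(\bm x)=2\langle\bm c,\bm x\rangle-\|\bm c\|^2$ and $M$ sufficiently large, set
\[
g=\max_{\bm c}(g_{\bm c}+M\ell_{\bm c}),\qquad h=\max_{\bm c}(h_{\bm c}+M\ell_{\bm c}).
\]
\end{enumerate}
\textbf{Output:} The DoMA function $g-h$.
\end{algorithm}

In each box, the algorithm uses tangent planes only along a cross made of a $p$-dimensional and a $q$-dimensional flat. Step~2 makes the two flats orthogonal with respect to the Hessian. The two envelopes then reproduce the interactions that are linear in one block of variables, up to an error $\mathcal O(\epsilon)$. The first interaction they miss is quadratic in both blocks and has size $\delta_1^2\delta_2^2=\epsilon$. Step~4 joins the boxes without creating additional terms. The resulting orders are
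\begin{equation}\label{eq:count}
k_1\le C\epsilon^{-p/2}\delta_2^{-q},\qquad k_2\le C\epsilon^{-q/2}\delta_1^{-p}.
\end{equation}
Changing the shape of the boxes moves terms from one maximum to the other.

\section{Theoretical Analysis of DoMA Approximation}

The upper bound needs only the first of the following two assumptions.

\begin{assumption}[Saddle]\label{as:saddle}
The target $f$ is $C^4$, and at every point of $\Omega$ its Hessian has $p\ge1$ positive and $q\ge1$ negative eigenvalues, where $p+q=d$.
\end{assumption}

\begin{assumption}[Positive Cross-Curvature]\label{as:curv}
If $p\ge q$, there is an interior point $\bm x_0$ of $\Omega$ such that, for all unit vectors $\bm u,\bm v$,
\[
D^4f(\bm x_0)[\bm u,\bm u,\bm v,\bm v]>2\,\big\|\nabla^2f(\bm x_0)^{-1}\big\|\,\big\|D^3f(\bm x_0)[\bm u,\bm v,\cdot\,]\big\|^2.
\]
If $p<q$, the same condition holds for $-f$.
\end{assumption}

Assumption~\ref{as:curv} concerns a single point. It compares a mixed fourth derivative with a square of third derivatives, and in this respect it resembles the condition of \citet{mtw} in optimal transport. Define the rate corresponding to \eqref{eq:three} and the effective dimension by
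\[
\rho(k_1,k_2)=k_1^{-2/p}\vee k_2^{-2/q}\vee\big(k_1^{\,p}k_2^{\,q}\big)^{-2/(p^2+pq+q^2)},
\qquad d_\star=d-\frac{pq}{d}.
\]
Since $d\,d_\star=p^2+pq+q^2$ and $d_\star\ge p\vee q$, we have $\rho(k,k)=k^{-2/d_\star}$.

\begin{theorem}\label{thm:main}
Let $f$ satisfy Assumption~\ref{as:saddle}. There are constants $c,C>0$ such that the following hold for all $k_1,k_2\ge1$.
\begin{enumerate}
\item[(i)] $E_{k_1,k_2}(f)\le C\rho(k_1,k_2)$.
\item[(ii)] If $f$ also satisfies Assumption~\ref{as:curv}, then
\[
E_{k_1,k_2}(f)\ge
\begin{cases}
c\,\rho(k_1,k_2)&\text{if }p\ne q\text{ or }p=q=1,\\[2pt]
c\,\rho(k_1,k_2)\,\log^{-4/(3d)}(ek_1)&\text{if }p=q\ge2.
\end{cases}
\]
\end{enumerate}
\end{theorem}

The two parts are proved in Appendices~\ref{ap:upper} and~\ref{ap:lower}. We give five interpretations.

\begin{enumerate}
\item For equal orders, the rate is that of affine fits on a grid with $k^{d/d_\star}$ cells. We have $1<d/d_\star\le4/3$, with equality exactly when $p=q$. In this sense, the $k^2$ segments of the model are worth $k^{4/3}$ cells on a balanced saddle. The worst-case rate is $k^{-4/3}$ for $d=2$ and $k^{-6/7}$ for $d=3$.

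\item Additional smoothness does not improve the exponent. For $p\ge q$, the polynomial
\begin{equation}\label{eq:quartic}
f_0(\bm x)=\|\bm x_+\|^2-\|\bm x_-\|^2+\frac{\|\bm x\|^4}{12d}
\end{equation}
satisfies both assumptions. The Hessian of the last term has norm at most $1$ on $\Omega$. Moreover, $D^3f_0(\bm 0)=0$, and the fourth derivative of $\|\bm x\|^4$ along unit vectors $\bm u,\bm u,\bm v,\bm v$ is $8+16\langle\bm u,\bm v\rangle^2$.

\item Among saddles, those satisfying Assumption~\ref{as:curv} form a set that is open in $C^4$ and dense in $C^3$. For density when $p\ge q$, add $A\|\bm x\|^4\chi(\bm x/R)$, where $\chi$ is a smooth cutoff equal to $1$ near $\bm 0$. The assumption holds at $\bm 0$ for a large fixed $A$, and the perturbation has $C^3$ norm $\mathcal O(AR)$ as $R\to0$.

\item Some condition on the interactions is needed in (ii). Suppose that $f=F(\bm x_+)-G(\bm x_-)$ with $F,G$ smooth and strongly convex. Tangent planes on two separate grids give the error $\mathcal O(k_1^{-2/p}\vee k_2^{-2/q})$, which is optimal by \eqref{eq:coarse}. Nondegenerate quadratic saddles have this form after a rotation. Thus the local quadratic model of a target predicts the wrong worst-case exponent.

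\item The two orders can be traded over a polynomial range. In the plane, the error is of order $(k_1k_2)^{-2/3}$ whenever $\sqrt{k_1}\le k_2\le k_1^2$.
\end{enumerate}

We next allow the signature to vary and the Hessian to be singular. Let $\omega_d$ be the volume of the unit ball, and let $\vartheta_d$ be the least density of a covering of $\R^d$ by unit balls. Define
\[
I_\pm(f)=\int_{\{\bm x\in\Omega\,:\,\pm\nabla^2f(\bm x)\succ0\}}\big|\det\nabla^2f(\bm x)\big|^{1/2}\,d\bm x.
\]

\begin{theorem}\label{thm:c2}
For every $f\in C^2$,
\[
\lim_{k\to\infty}k^{2/d}E_{k,k}(f)=\frac14\left(\frac{\vartheta_d}{\omega_d}\big(I_+(f)\vee I_-(f)\big)\right)^{2/d}.
\]
In particular, $E_{k,k}(f)=o(k^{-2/d})$ if and only if the Hessian is definite at no point of $\Omega$.
\end{theorem}

The proof is in Appendix~\ref{ap:c2}. To leading order, the first maximum pays only for the convex region, the second pays only for the concave region, and the rest of the domain is free.

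Finally, we combine Theorem~\ref{thm:main} with a standard bound on the estimation error. The covariates may have a large dimension $m$, provided that the regression function depends on $d$ unknown linear combinations of them.

\begin{corollary}\label{cor}
Let $(\bm x_i,y_i)_{i\le n}$ be independent copies of $(\bm x,y)\in\R^m\times[-L,L]$. Suppose that $\mathbb E[y\mid\bm x]=f(\bm\Theta^{\mathsf T}\bm x)$, where $f$ satisfies Assumption~\ref{as:saddle}, $\bm\Theta\in\R^{m\times d}$, and $\bm\Theta^{\mathsf T}\bm x\in\Omega$ almost surely. Let $n\ge3\vee m\log^2n$ and
\[
k=\Big\lceil\big(n/(m\log^2n)\big)^{d_\star/(d_\star+4)}\Big\rceil.
\]
Let $\hat f$ be a least squares fit over the DoMA functions on $\R^m$ of orders $(k,k)$, truncated to $[-L,L]$. Then
\[
\mathbb E\big|\hat f(\bm x)-f(\bm\Theta^{\mathsf T}\bm x)\big|^2\le C\left(\frac{m\log^2n}{n}\right)^{4/(d_\star+4)},
\]
where $C$ depends only on $f$ and $L$.
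\end{corollary}

The proof is in Appendix~\ref{ap:cor}. The classical approximation bound would give the exponent $4/(d+4)$. The corollary concerns a global minimizer of the squared loss, and we do not claim that its rate is minimax over $C^4$.

\section{Tropical Consequences}\label{sec:trop}

The Newton polytope of $g$ in \eqref{eq:doma} is the convex hull of the vectors $\bm\beta_j$. Terms that are not vertices can be deleted without changing $g$, which \citet{kanj} propose as a way to compress a fitted model. Theorem~\ref{thm:main} limits every such compression. Take any ReLU network that approximates \eqref{eq:quartic} within $\epsilon$, and write it in any way as a tropical quotient. The vertex counts $N_1,N_2$ of the two Newton polytopes satisfy
\[
N_1^{\,p}N_2^{\,q}\ge c\,\epsilon^{-(d^2-pq)/2},
\]
up to a logarithmic factor when $p=q\ge2$. Algorithm~\ref{alg} attains this order.

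There is also a geometric reading of the construction. The affine pieces of $g-h$ belong to the difference set $\{\bm\beta_j-\bm\alpha_l\}$, while the tangent planes of a saddle form a hypersurface in $\R^{d+1}$. The algorithm follows this hypersurface locally by a Minkowski difference of a $p$-dimensional and a $q$-dimensional manifold. The cross-curvature determines how far one such difference can follow it.

\section{Conclusion}

Subtracting a second maximum improves the uniform approximation rate of a $C^2$ target exactly when its Hessian is nowhere definite. On $C^4$ saddles of signature $(p,q)$, it reduces the dimension in the rate from $d$ to $d-pq/d$, and this exponent is optimal even for polynomials. Our lower bounds are for the uniform norm. We have not proved them in $L^2$, and we do not know whether the logarithmic loss for $p=q\ge2$ is necessary.

\appendix
\section{Technical Appendices}

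\subsection{Proof of Theorem \ref{thm:main}(i)}\label{ap:upper}

We first show that the orders of local approximations simply add.

\begin{lemma}\label{lem:glue}
Let $f$ be continuous on a compact set $X$. Let $\bm c_1,\dots,\bm c_N$ be distinct points with closed Voronoi cells $V_1,\dots,V_N$. Suppose that $g_i-h_i\in\mathcal D(k_{1,i},k_{2,i})$ and $|g_i-h_i-f|<\epsilon$ on $V_i\cap X$. Then some $g-h\in\mathcal D(\sum_ik_{1,i},\sum_ik_{2,i})$ satisfies $|g-h-f|<\epsilon$ on $X$.
\end{lemma}

\begin{proof}
Let $\ell_i(\bm x)=2\langle\bm c_i,\bm x\rangle-\|\bm c_i\|^2$, so that $V_i=\{\ell_i=\max_j\ell_j\}$. Define
\[
g=\max_i(g_i+M\ell_i),\qquad h=\max_i(h_i+M\ell_i).
\]
These functions have the stated orders. The set $X_i=\{\bm x\in X:|g_i-h_i-f|\ge\epsilon\}$ is compact and disjoint from $V_i$, so $\max_j\ell_j-\ell_i$ is bounded away from zero on it. All $g_j,h_j$ are bounded on $X$. Hence, for large $M$, the index $i$ attains neither maximum at any point of $X_i$.

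Fix a point of $X$, and let $i$ and $i'$ attain the maxima defining $g$ and $h$ there. At this point,
\[
f-\epsilon<g_{i'}-h_{i'}\le g-h\le g_i-h_i<f+\epsilon.\qedhere
\]
\end{proof}

The next lemma is the guarantee for Algorithm~\ref{alg}.

\begin{lemma}\label{lem:construct}
Let $f$ satisfy Assumption~\ref{as:saddle}, let $\delta_1,\delta_2\in(0,1]$, and put $\epsilon=(\delta_1\delta_2)^2$. There is a DoMA function with error at most $C\epsilon$ on $\Omega$ whose orders satisfy \eqref{eq:count}.
\end{lemma}

\begin{proof}
The statement is unchanged when we replace $f$ by $-f$ and exchange $(p,k_1,\delta_1)$ with $(q,k_2,\delta_2)$. We may therefore assume $\delta_1\le\delta_2$. Note that $\delta_1,\delta_2\ge\sqrt\epsilon$.

\emph{Step 1: Coordinates.} By compactness, there are $c_0,R>0$ with the following property. For every $\bar{\bm x}\in\Omega$, the derivatives of $f$ up to order four are bounded by $C$ on the ball of radius $R$ around $\bar{\bm x}$. In an eigenbasis of $\nabla^2f(\bar{\bm x})$, we also have $f_{++}\succeq c_0\bm I$ and $f_{--}\preceq-c_0\bm I$ throughout that ball. Cut $\Omega$ into a fixed number of congruent cubes of diameter at most $R/2$. By Lemma~\ref{lem:glue}, it suffices to treat one cube $X$, using the ball and the coordinates of its center.

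Consider the lattice $c_1\delta_1\mathbb Z^p\times c_1\delta_2\mathbb Z^q$, with $c_1$ small. Keep the lattice points whose Voronoi boxes meet $X$. There are at most $C\delta_1^{-p}\delta_2^{-q}$ of them. For such a point $\bm c$, define
\[
\bm L=-f_{--}(\bm c)^{-1}f_{-+}(\bm c),\qquad F(\bm a,\bm b)=f\big(\bm c+[\bm a;\bm b+\bm L\bm a]\big).
\]
We have $\|\bm L\|\le C_0$, with $C_0$ independent of $c_1$. Since $\delta_1\le\delta_2$, the Voronoi box of $\bm c$ is contained, in the coordinates $(\bm a,\bm b)$, in
\[
P=\{\|\bm a\|\le c_2\delta_1,\ \|\bm b\|\le c_2\delta_2\},\qquad c_2=c_1\sqrt d\,(1+C_0).
\]
The choice of $\bm L$ gives
\[
F_{\bm{ab}}(\bm0,\bm0)=\bm0,\qquad
F_{\bm{aa}}(\bm0,\bm0)=\big(f_{++}-f_{+-}f_{--}^{-1}f_{-+}\big)(\bm c)\succeq c_0\bm I.
\]
Fix $c_1$ so small that the image of $P$ lies in the ball of radius $R$ and $F_{\bm{aa}}\succeq(c_0/2)\bm I$ on $P$. Also $F_{\bm{bb}}\preceq-c_0\bm I$ on $P$.

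\emph{Step 2: Expansion along the cross.} Let $T_{\bm a,\bm b}$ denote the affine function tangent to $F$ at $(\bm a,\bm b)$, and put
\[
U(\bm a,\bm b)=F(\bm a,\bm0)+\langle F_{\bm b}(\bm a,\bm0),\bm b\rangle,\qquad
V(\bm a,\bm b)=F(\bm0,\bm b)+\langle F_{\bm a}(\bm0,\bm b),\bm a\rangle.
\]
Apply Taylor's formula with integral remainder to $F(s\bm a,t\bm b)$, first in $s$ and then in $t$. The bilinear term vanishes because $F_{\bm{ab}}(\bm0,\bm0)=\bm0$. Thus
\begin{equation}\label{eq:blend}
(F-U-V+T_{\bm0,\bm0})(\bm a,\bm b)=\int_0^1\!\!\int_0^1(1-s)(1-t)\,\partial_s^2\partial_t^2\big[F(s\bm a,t\bm b)\big]\,ds\,dt.
\end{equation}
On $P$, the right-hand side has absolute value at most $C\|\bm a\|^2\|\bm b\|^2\le C\epsilon$.

\emph{Step 3: The two envelopes.} For $(\bm a,\bm b)\in P$ and $\|\bm a'\|\le c_2\delta_1$, we have
\begin{align*}
(U-T_{\bm a',\bm0})(\bm a,\bm b)
={}&\big[F(\bm a,\bm0)-F(\bm a',\bm0)-\langle F_{\bm a}(\bm a',\bm0),\bm a-\bm a'\rangle\big]\\
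&+\langle F_{\bm b}(\bm a,\bm0)-F_{\bm b}(\bm a',\bm0),\bm b\rangle.
\end{align*}
Write $s=\|\bm a-\bm a'\|$. The bracket lies between $cs^2$ and $Cs^2$. Since $F_{\bm{ab}}$ vanishes at the origin, its norm is at most $C\delta_1$ on the segment from $(\bm a',\bm0)$ to $(\bm a,\bm0)$. The last term therefore has absolute value at most $C\delta_1\delta_2s=C\sqrt\epsilon\,s$. Consequently,
\[
cs^2-C\sqrt\epsilon\,s\le(U-T_{\bm a',\bm0})(\bm a,\bm b)\le Cs^2+C\sqrt\epsilon\,s.
\]
The left side is at least $-C\epsilon$ for every $s$. The right side is at most $C\epsilon$ when $s\le\sqrt\epsilon$. Let $\bm a'$ range over a $\sqrt\epsilon$-net of its ball, with at most $C(\delta_1/\sqrt\epsilon)^p$ points. We obtain
\[
\big|U-\max_{\bm a'}T_{\bm a',\bm0}\big|\le C\epsilon\quad\text{on }P.
\]
The same argument for $-F$, with the blocks exchanged, gives $|V-\min_{\bm b'}T_{\bm0,\bm b'}|\le C\epsilon$ on $P$, using at most $C(\delta_2/\sqrt\epsilon)^q$ points. By \eqref{eq:blend}, the functions
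\[
g_{\bm c}=\max_{\bm a'}T_{\bm a',\bm0}-T_{\bm0,\bm0},\qquad h_{\bm c}=\max_{\bm b'}(-T_{\bm0,\bm b'})
\]
satisfy $|g_{\bm c}-h_{\bm c}-F|\le C\epsilon$ on $P$. They remain max-affine in the original coordinates. Applying Lemma~\ref{lem:glue} to the at most $C\delta_1^{-p}\delta_2^{-q}$ boxes gives \eqref{eq:count}.
\end{proof}

To finish the proof of (i), put $\epsilon=\rho(k_1,k_2)\le1$ and
\[
\delta_1'=(k_2\epsilon^{q/2})^{-1/p},\qquad \delta_2'=(k_1\epsilon^{p/2})^{-1/q}.
\]
The three inequalities in \eqref{eq:three} hold. They say that $\delta_2'\le1$, $\delta_1'\le1$ and $\delta_1'\delta_2'\le\sqrt\epsilon$, respectively. By continuity, we can choose $\delta_i\in[\delta_i',1]$ with $\delta_1\delta_2=\sqrt\epsilon$. Lemma~\ref{lem:construct} then gives an integer $C_1$ such that
\[
E_{C_1k_1,C_1k_2}(f)\le C\rho(k_1,k_2)\qquad\text{for all }k_1,k_2\ge1.
\]
If both orders are at least $C_1$, apply this bound to $\lfloor k_1/C_1\rfloor$ and $\lfloor k_2/C_1\rfloor$, which changes $\rho$ by at most a constant factor. Otherwise $\rho(k_1,k_2)\ge c$, and the zero function suffices. \qed

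\subsection{Proof of Theorem \ref{thm:main}(ii)}\label{ap:lower}

Replacing $f$ by $-f$ if necessary, assume $p\ge q$. We use an eigenbasis of $\nabla^2f(\bm x_0)$, with the positive eigenvalues first. Assumption~\ref{as:curv} enters only through the following lemma. It says that $\Delta f$ is strongly convex in $(\bm x,\bm v_+)$ when $\bm v_-\ne\bm0$ is fixed.

\begin{lemma}\label{lem:convex}
There are $c>0$ and a closed ball $Q\subset\Omega$ centered at $\bm x_0$, of diameter at most $1$, with the following properties. On $Q$, we have $f_{++}\succeq c\bm I$ and $f_{--}\preceq-c\bm I$. Whenever $\bm x\pm\bm v\in Q$, $\bm u\in\R^d$ and $\bm w_-=\bm0$,
\begin{equation}\label{eq:strong}
\frac{d^2}{ds^2}\Big|_{s=0}\Delta f(\bm x+s\bm u,\bm v+s\bm w)\ge c\big(\|\bm u\|^2\|\bm v\|^2+\|\bm w\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
The first property follows from continuity. Write $H=D^2f$. The left-hand side of \eqref{eq:strong} equals
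\begin{align*}
&H(\bm x+\bm v)[\bm u+\bm w,\bm u+\bm w]+H(\bm x-\bm v)[\bm u-\bm w,\bm u-\bm w]-2H(\bm x)[\bm u,\bm u]\\
&\quad=\int_{-1}^1(1-|t|)\,D^4f(\bm x+t\bm v)[\bm u,\bm u,\bm v,\bm v]\,dt
+2\int_{-1}^1D^3f(\bm x+t\bm v)[\bm u,\bm v,\bm w]\,dt\\
&\qquad+\big(H(\bm x+\bm v)+H(\bm x-\bm v)\big)[\bm w,\bm w].
\end{align*}
Put $\sigma=\|\bm u\|\|\bm v\|$. Evaluating all derivatives at $\bm x_0$ changes this expression by $o(1)(\sigma^2+\|\bm w\|^2)$, uniformly as the radius of $Q$ tends to zero. After this replacement, the expression is at least
\[
A\sigma^2-4B\sigma\|\bm w\|+2\lambda\|\bm w\|^2.
\]
Here $\lambda=\|\nabla^2f(\bm x_0)^{-1}\|^{-1}$, and
\[
A=D^4f(\bm x_0)[\hat{\bm u},\hat{\bm u},\hat{\bm v},\hat{\bm v}],\qquad
B=\|D^3f(\bm x_0)[\hat{\bm u},\hat{\bm v},\cdot\,]\|
\]
for unit vectors $\hat{\bm u},\hat{\bm v}$ in the directions of $\bm u,\bm v$. Assumption~\ref{as:curv} says that $A>2B^2/\lambda$. Hence this quadratic form in $(\sigma,\|\bm w\|)$ is positive definite, uniformly over the compact set of unit vectors. A sufficiently small ball $Q$ gives \eqref{eq:strong}.
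\end{proof}

Now let $g-h\in\mathcal D(k_1,k_2)$ satisfy $|g-h-f|\le\epsilon$ on $\Omega$. Then
\begin{equation}\label{eq:diff}
|\Delta g-\Delta h-\Delta f|(\bm x,\bm v)\le4\epsilon\qquad\text{whenever }\bm x\pm\bm v\in Q.
\end{equation}
Delete repeated affine terms. Let $\mathcal B_j$ and $\mathcal A_l$ be the intersections of $Q$ with the cells of $g$ and $h$, respectively. Each family consists of convex sets that cover $Q$ and overlap only in null sets.

\emph{Step 1: Cells are thin.} Suppose that $\bm x\pm\bm v\in\mathcal B_j$ and $\bm v_-=\bm0$. Then $\Delta g=0$ and $\Delta h\ge0$, so $c\|\bm v\|^2\le\Delta f\le4\epsilon$. Thus every slice of $\mathcal B_j$ with fixed $\bm x_-$ has diameter at most $C\sqrt\epsilon$. In the same way, every slice of $\mathcal A_l$ with fixed $\bm x_+$ has diameter at most $C\sqrt\epsilon$. By Fubini's theorem, $\vol(\mathcal B_j)\le C\epsilon^{p/2}$ and $\vol(\mathcal A_l)\le C\epsilon^{q/2}$. Since each family covers $Q$,
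\begin{equation}\label{eq:coarse}
\epsilon\ge c\big(k_1^{-2/p}\vee k_2^{-2/q}\big).
\end{equation}
This step uses only Assumption~\ref{as:saddle}.

\emph{Step 2: Chords centered in one cell of $h$.} For $\bm t\in\R^q\setminus\{\bm0\}$, define the compact set
\[
S_{\bm t}=\{\bm x\in Q:\ \bm x\pm\bm v\in\mathcal B_j\text{ for some }j\text{ and some }\bm v\text{ with }\bm v_-=\bm t\}.
\]
We claim that, for every $l$,
\begin{equation}\label{eq:diam}
\operatorname{diam}(S_{\bm t}\cap\mathcal A_l)\le C\sqrt\epsilon/\|\bm t\|.
\end{equation}
Take two points of this intersection and corresponding vectors from the definition of $S_{\bm t}$. Write the two pairs as $(\bm x+\bm u,\bm v+\bm w)$ and $(\bm x-\bm u,\bm v-\bm w)$. Then $\bm v_-=\bm t$ and $\bm w_-=\bm0$. For $\varphi\in\{f,g,h\}$, put
\[
\psi_\varphi(s)=\Delta\varphi(\bm x+s\bm u,\bm v+s\bm w),\qquad -1\le s\le1.
\]
All evaluation points lie in $Q$, by convexity. We record one fact about each function.
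\begin{itemize}
\item We have $\psi_g(\pm1)=0$ because $g$ is affine on its cells. Also $\psi_g(0)\ge0$ because $g$ is convex.
\item The function $\psi_h$ is convex. Its first two terms are convex in $s$, and its third term $-2h(\bm x+s\bm u)$ is affine because $\bm x+s\bm u\in\mathcal A_l$.
\item By Lemma~\ref{lem:convex}, $\psi_f''\ge c\|\bm u\|^2\|\bm t\|^2$ on $[-1,1]$, since $\|\bm v+s\bm w\|\ge\|\bm t\|$.
\end{itemize}
The first two facts show that the second difference of $\psi_g-\psi_h$ at the points $-1,0,1$ is nonpositive. The third fact and \eqref{eq:diff} then give
\[
c\|\bm u\|^2\|\bm t\|^2\le\psi_f(1)+\psi_f(-1)-2\psi_f(0)\le16\epsilon.
\]
This proves \eqref{eq:diam}.

The projection of $S_{\bm t}\cap\mathcal A_l$ onto the coordinates $\bm x_+$ therefore has volume at most $C(\sqrt\epsilon/\|\bm t\|)^p$. By Step~1, each fiber has volume at most $C\epsilon^{q/2}$. Summing over $l$ yields
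\begin{equation}\label{eq:St}
\vol(S_{\bm t})\le C\left(\frac{r}{\|\bm t\|}\right)^p,\qquad r:=\big(k_2\epsilon^{d/2}\big)^{1/p}.
\end{equation}

\emph{Step 3: Packing the cells of $g$.} Define the symmetric convex sets
\[
K_j=\big\{\tfrac14(\bm a-\bm b)_-:\ \bm a,\bm b\in\mathcal B_j\big\}\subset\R^q.
\]
They lie in the unit ball. Draw an index $J$ with $\mathbb P(J=j)=\vol(\mathcal B_j)/\vol(Q)$.

The set $4K_j$ contains a translate of the projection of $\mathcal B_j$ onto the coordinates $\bm x_-$. Step~1 therefore gives $\vol(\mathcal B_j)\le C\epsilon^{p/2}\vol_q(K_j)$. Cells of volume less than $\vol(Q)/(2k_1)$ cover at most half of $Q$. Hence
\begin{equation}\label{eq:large}
\mathbb P\left(\vol_q(K_J)\ge\frac{c}{k_1\epsilon^{p/2}}\right)\ge\frac12.
\end{equation}

On the other hand, suppose that $\bm0\ne\bm t\in K_j$. Choose $\bm a,\bm b\in\mathcal B_j$ so that $\bm v=(\bm a-\bm b)/4$ satisfies $\bm v_-=\bm t$. For every $\bm z\in\mathcal B_j$, the point $\bm x=\bm z/2+(\bm a+\bm b)/4$ satisfies
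\[
\bm x+\bm v=\frac{\bm z+\bm a}{2}\in\mathcal B_j,\qquad
\bm x-\bm v=\frac{\bm z+\bm b}{2}\in\mathcal B_j.
\]
Thus $\vol(S_{\bm t}\cap\mathcal B_j)\ge2^{-d}\vol(\mathcal B_j)$. Summing over these $j$ and using \eqref{eq:St}, we obtain
\begin{equation}\label{eq:rare}
\mathbb P(\bm t\in K_J)\le\min\big\{1,\ C(r/\|\bm t\|)^p\big\}.
\end{equation}

\emph{Step 4: Comparing the two bounds.} If $p>q$, integrating \eqref{eq:rare} over $\R^q$ gives $\mathbb E\vol_q(K_J)\le Cr^q$. Together with \eqref{eq:large}, this proves
\begin{equation}\label{eq:final}
\frac{1}{k_1\epsilon^{p/2}}\le C\Lambda r^q
\end{equation}
with $\Lambda=1$.

If $p=q=1$, then $K_J$ is a symmetric interval. By \eqref{eq:large}, it contains the fixed point $t=c/(2k_1\sqrt\epsilon)$ with probability at least $1/2$. Then \eqref{eq:rare} gives $t\le Cr$, which is again \eqref{eq:final} with $\Lambda=1$.

If $p=q\ge2$, integrating \eqref{eq:rare} over the unit ball gives $\mathbb E\vol_q(K_J)\le Cr^q\log(e+1/r)$. Here $r\ge\epsilon\ge ck_1^{-2/p}$ by \eqref{eq:coarse}. Thus \eqref{eq:final} holds with $\Lambda=\log(ek_1)$.

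Finally, substitute the definition of $r$ into \eqref{eq:final} and take $p$th powers. Since $p^2+qd=p^2+pq+q^2$,
\[
k_1^{\,p}k_2^{\,q}\,\epsilon^{(p^2+pq+q^2)/2}\,\Lambda^p\ge c.
\]
For $p=q$, we have $2p/(p^2+pq+q^2)=4/(3d)$. Solving for $\epsilon$ and combining with \eqref{eq:coarse} proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:c2}}\label{ap:c2}

We use the standard description of covering density \citep{rogers,gruber}. The least number of unit balls that cover a parallelepiped $P$ is
\begin{equation}\label{eq:cover}
(1+o(1))\,\vartheta_d\vol(P)/\omega_d\qquad\text{as the inradius of }P\text{ tends to infinity}.
\end{equation}
Put $\Gamma_\pm=\vartheta_dI_\pm(f)/(4^{d/2}\omega_d)$. We show that, as $\epsilon\to0$, the orders
\[
k_1=(\Gamma_++o(1))\epsilon^{-d/2},\qquad k_2=(\Gamma_-+o(1))\epsilon^{-d/2}
\]
are sufficient and necessary for error $\epsilon$. Taking $\epsilon=(\Gamma/k)^{2/d}$, with $\Gamma>0$ on either side of $\Gamma_+\vee\Gamma_-$, then proves the theorem.

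\emph{Sufficiency.} Fix $\eta\in(0,1/2)$ and a large $M$. For small $\epsilon$, cut $\Omega$ into congruent cubes with side between $M\sqrt\epsilon/2$ and $M\sqrt\epsilon$. On a cube $Q$, let $\pi$ be the quadratic Taylor polynomial of $f$ at the center, and let $\bm H$ be its Hessian. Uniform continuity of $\nabla^2f$ gives $|f-\pi|=o(\epsilon)$, uniformly over the cubes. Put $\epsilon'=(1-\eta)\epsilon$. There are three cases.

If $\bm H\succeq\eta\bm I$, cover $Q$ by ellipsoids $\{(\bm x-\bm a)^{\mathsf T}\bm H(\bm x-\bm a)\le4\epsilon'\}$. By \eqref{eq:cover}, this takes
\[
(1+o_M(1))\,\frac{\vartheta_d\vol(Q)\sqrt{\det\bm H}}{\omega_d(4\epsilon')^{d/2}}
\]
ellipsoids, where $o_M(1)\to0$ uniformly as $M\to\infty$ with $\eta$ fixed. The maximum of the tangent planes of $\pi$ at their centers lies between $\pi-2\epsilon'$ and $\pi$ on $Q$. Let $g$ be this maximum plus $\epsilon'$, and let $h=0$.

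If $\bm H\preceq-\eta\bm I$, apply the same construction to $-\pi$ and exchange $g$ and $h$.

Otherwise, write $\pi$ as an affine function plus $\frac12\sum_i\lambda_is_i^2$ in an eigenbasis of $\bm H$. Approximate the sum of the positive terms within $\epsilon/4$ by tangent planes on a product grid, and include the affine function in each term. Since some eigenvalue is less than $\eta$, the number of terms is at most
\[
\prod_{i=1}^d\big(1+CM\sqrt{\lambda_i\vee0}\,\big)\le CM^{d-1}(1+M\sqrt\eta).
\]
Since some eigenvalue is greater than $-\eta$, the negative terms are handled by an $h$ with the same bound.

In every case, $|g-h-f|<\epsilon$ on $Q$ for small $\epsilon$. Join the at most $C(M\sqrt\epsilon)^{-d}$ cubes by Lemma~\ref{lem:glue}. The integrand defining $I_+$, extended by zero, is continuous, so its Riemann sums converge. Therefore
\[
\limsup_{\epsilon\to0}\epsilon^{d/2}k_1\le(1+o_M(1))(1-\eta)^{-d/2}\Gamma_++C(M^{-1}+\sqrt\eta),
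\]
where $C$ is independent of $M$ and $\eta$. The same construction gives the corresponding bound for $k_2$. Let $M\to\infty$ and then $\eta\to0$.

\emph{Necessity.} By symmetry, it suffices to treat $k_1$ when $I_+(f)>0$. Fix $\eta>0$. Choose finitely many disjoint closed cubes $Q_i'\subset\Omega$, slightly smaller concentric cubes $Q_i$, and matrices $\bm H_i\succ0$ such that
\[
\nabla^2f\succeq\bm H_i\text{ on }Q_i',\qquad
\sum_i\vol(Q_i)\sqrt{\det\bm H_i}\ge I_+(f)-\eta.
\]
Suppose that $|g-h-f|\le\epsilon$, and let $\ell$ be an affine term of $g$. The function $F=f+h-\ell$ is at least $-\epsilon$ on $\Omega$, and at most $\epsilon$ on the part of the cell of $\ell$ in $\Omega$. Let $\bm a$ minimize $F$ on $Q_i'$. Since $h$ is convex,
\[
F(\bm x)\ge F(\bm a)+\tfrac12(\bm x-\bm a)^{\mathsf T}\bm H_i(\bm x-\bm a)\qquad\text{on }Q_i'.
\]
The part of the cell in $Q_i'$ thus lies in the ellipsoid $\{(\bm x-\bm a)^{\mathsf T}\bm H_i(\bm x-\bm a)\le4\epsilon\}$. Cells are convex, so for small $\epsilon$ a cell that meets $Q_i$ is contained in $Q_i'$. In particular, no cell meets two of the cubes $Q_i$. Applying \eqref{eq:cover} to each cube and summing gives
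\[
k_1\ge(1-o(1))\,\frac{\vartheta_d\,(I_+(f)-\eta)}{\omega_d(4\epsilon)^{d/2}}.
\]
Letting $\eta\to0$ completes the proof. \qed

\subsection{Proof of Corollary \ref{cor}}\label{ap:cor}

We use \citet[Theorem~11.5]{gyorfi}. If $|y|\le L$, the truncated least squares estimator over a class $\mathcal F$, whose subgraphs have VC dimension at most $V\ge1$, satisfies
\[
\mathbb E\big|\hat f(\bm x)-\mathbb E[y\mid\bm x]\big|^2
\le\frac{C_LV\log n}{n}+2\inf_{\varphi\in\mathcal F}\mathbb E\big|\varphi(\bm x)-\mathbb E[y\mid\bm x]\big|^2.
\]
For the DoMA class, a minimizer exists because the vectors of fitted values form a finite union of polyhedral cones.

The class has $N=2k(m+1)$ parameters. Whether $t\le\max_j\min_l\langle\bm\beta_j-\bm\alpha_l,[\bm x;1]\rangle$ holds is determined by the signs of $k^2$ affine functions of these parameters. Thus $V\ge N$ points $(\bm x,t)$ define an arrangement of at most $Vk^2$ hyperplanes in $\R^N$, which has at most $(CVk^2/N)^N$ sign patterns. Shattering the points requires $2^V$ patterns, so the VC dimension is at most $CN\log(2k)$.

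Composition with $\bm\Theta^{\mathsf T}$ preserves the orders of a DoMA function. By Theorem~\ref{thm:main}(i), the infimum above is therefore at most $Ck^{-4/d_\star}$. Since $\log(2k)\le C\log n$, the risk is at most
\[
C\left(\frac{km\log^2n}{n}+k^{-4/d_\star}\right).
\]
Substituting the stated value of $k$ proves the corollary. \qed

\end{document}
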